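# A Short Proof of Loading Consistency in the Locally Stationary Wavelet Factor Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Lafontaine (2022) estimates time-varying factor loadings by the eigenvectors of a corrected wavelet periodogram, and his main theorem gives their rate of convergence. We show that the theorem is false as printed and give a short, self-contained proof of a corrected version, for the same estimator and every Daubechies wavelet. The printed rate holds under three additional conditions, and examples show that none of them can be deleted. The proof consists of one lemma on wavelets, one bias–variance computation and one eigenvector inequality. The companion theorem on the factors also fails, and we show that projecting on the estimated loadings recovers a moving average of the factors.

## 1 Introduction

Factor models summarize a large panel of time series by a few common sources of variation, which principal components recover under stationarity (Chamberlain & Rothschild, 1983; Bai, 2003). Motta, Hafner, and von Sachs (2011) allowed the loadings to drift smoothly. Lafontaine (2022), henceforth "the thesis", lets them depend on scale as well as time, using the wavelet processes of Nason, von Sachs, and Kroisandt (2000) and Park, Eckley, and Ombao (2014).

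The main theorem of the thesis, its Theorem 3, states that with $N=O(T^\nu)$ series and $T$ observations the loadings at a given scale are estimated at rate $T^{-(1-\nu)/3}$. The only proof we know is the original one. It splits the spectral estimator into common, idiosyncratic and cross terms and then follows a random rotation matrix, through a chain of eleven lemmas.

**The printed statement cannot be proved, because it is false.** It overlooks fourth-order dependence in the errors, a bias of order $1/N$, and the speed at which the Gram matrix of the loadings converges. We prove a bound that displays these three quantities and gives the printed rate when they are small enough. The simplification comes from never splitting the estimator. Each of its entries is a single bilinear form in the data, and the factor structure enters only in a final deterministic step.

The closest earlier argument is that of Van Bellegem and von Sachs (2008), from whom we take the treatment of the estimator as a quadratic form. They consider one Gaussian short-memory series and Haar wavelets. Our bias computation refines Proposition 4 of Nason et al. (2000). The eigenvector step is the residual argument of Davis and Kahan (1970), whose use with Weyl's inequality is familiar in factor analysis (Fan, Liao, & Mincheva, 2013). Bai and Ng (2020) give other simplifications for constant loadings.

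We also need a lower bound on the Gram matrix of the autocorrelation wavelets. Nason et al. (2000) obtained one for Haar and Shannon wavelets, and McGonigle, Killick, and Nunes (2022) credit Cardinali and Nason (2017) with bounded invertibility for all Daubechies wavelets. We prove the scale-weighted form that we need directly, by a parity argument. No lemma of the thesis is used.

Sections 2 to 4 set out the process, the factor model and the estimators. Section 5 states the theorems, section 6 gives the counterexamples and section 7 concludes. The proofs are in the appendices.

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{op}$ for the operator norm and $\mu_i(\cdot)$ for the $i$-th largest eigenvalue. Scales are positive, so our $j$ is the $|j|$ of the thesis. For a vector indexed by scales, $\|a\|_*^2=\sum_l2^la_l^2$. Positive constants $c,C$ do not depend on $N$, $M$ or $T$. Inequalities are asserted for large $T$.

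## 2 Multivariate Locally Stationary Wavelet Process

Let $\phi$ and $\psi$ be a Daubechies (1992) scaling function and wavelet, with filter $h_0,\dots,h_L$. Here $h_0h_L\neq0$ and $L$ is odd, and $L=1$ gives the Haar wavelet. The discrete wavelets are defined by

$$2^{-l/2}\psi(2^{-l}x)=\sum_n\psi_l(n)\phi(x-n),\qquad \psi_{l,m}(t)=\psi_l(m-t).\tag{2.1}$$

Let $T=2^J$. Put $\Psi_l(\tau)=\sum_n\psi_l(n)\psi_l(n+\tau)$, and let $A$ be the $J\times J$ matrix with entries $A_{lp}=\sum_\tau\Psi_l(\tau)\Psi_p(\tau)$.

The sequence $\psi_l$ is a unit vector supported in $[0,L2^l]$. Its Fourier transform is a product of $l$ filters of modulus at most $\sqrt2$. Parseval's identity therefore gives, for every $x\in\ell^2(\mathbb Z)$ and every $n$,

$$\sum_{m\in\mathbb Z}\langle\psi_{p,m},x\rangle^2\le2^p\|x\|^2,\qquad A_{lp}=\sum_{m\in\mathbb Z}\langle\psi_{p,m},\psi_{l,n}\rangle^2\le2^{\min(l,p)}.\tag{2.2}$$

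We observe the $N$-vectors

$$X_t=\sum_{p=1}^J\sum_{m=0}^{T-1}Z_{p,m}\,\psi_{p,m}(t),\qquad t=0,\dots,T-1,$$

where $Z_{p,m}=W_p(m/T)\xi_{p,m}$ are the random amplitudes of the thesis.

**Assumptions W - Wavelet process**

- **W1.** The $Z_{p,m}$ are centered, mutually uncorrelated and have finite fourth moments. Their covariance matrices $S_p(m/T)$ form the cross-evolutionary wavelet spectrum. The variances of the $X_t^{(\alpha)}$ are bounded.
- **W2.** The entries of $S_p$ are Lipschitz with constant $\ell_p$, and $\sum_p2^p\ell_p\le C$.

**Remark.** This is the framework as the thesis explains and uses it. Its Lemmas 8 and 9 treat the Lipschitz constants as uniform over entries. Its conditions 3(a) and 3(c) are meant to give finite variance and no correlation between scales. Read literally, 3(c) would say $W_jW_p=0$ for $j\ne p$, although its assumption E1 makes every $W_p$ invertible.

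We measure serial dependence by

$$\gamma=1+\max_{\alpha,\beta}\sum_{p=1}^J2^p\sup_y\big|S_p^{(\alpha,\beta)}(y)\big|,$$

$$\kappa=\gamma^2+\max_{\alpha,\beta,t_1,t_2}\sum_{t_3,t_4}\Big|\operatorname{cum}\big(X^{(\alpha)}_{t_1},X^{(\beta)}_{t_2},X^{(\alpha)}_{t_3},X^{(\beta)}_{t_4}\big)\Big|.$$

Both quantities are finite and may grow with $T$. For Gaussian data, $\kappa=\gamma^2$.

## 3 Wavelet Factor Model

With a fixed number $K$ of factors and deterministic $N\times K$ loadings, the model is

$$Z_{p,m}=\Lambda_p(m/T)F_m+\varepsilon_{p,m}.$$

Fix a scale $j$ and a time $z\in(0,1)$. Write $k=\lfloor zT\rfloor$ and $\Lambda=\Lambda_j(k/T)$.

### 3.1 Assumptions

We need only the following part of the assumptions of the thesis.

- **F - Factors.** The $F_m$ are centered, with positive definite covariance matrix $\Sigma_F$.
- **L - Loadings.** For some matrix $\Sigma_\Lambda$, we have $\delta:=\|\Lambda'\Lambda/N-\Sigma_\Lambda\|\to0$.
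- **E - Errors.** The $\varepsilon_{p,m}$ are centered and uncorrelated with the factors, and $\|\operatorname{Var}\varepsilon_{p,m}\|_{op}\le\bar\sigma$.
- **S - Eigenvalues.** The eigenvalues of $\Sigma_\Lambda\Sigma_F$ satisfy $v_1>\dots>v_K>0$.

Assumptions F and E give

$$\|S_j(k/T)-\Lambda\Sigma_F\Lambda'\|_{op}\le\bar\sigma.\tag{3.1}$$

As in the proofs of the thesis, write $\Sigma_F^{1/2}\Sigma_\Lambda\Sigma_F^{1/2}=\Omega V\Omega'$ with $\Omega$ orthogonal and $V=\operatorname{diag}(v_1,\dots,v_K)$. The rotation matrix of the thesis, whose definition already requires $v_K>0$, is

$$R=2^{-j/2}\,\Sigma_F^{1/2}\,\Omega\,V^{-1/2}.$$

## 4 Estimation

### 4.1 Cross-Evolutionary Wavelet Spectrum

For a bandwidth $1\le M=o(T)$, the smoothed and corrected periodogram is

$$\widehat S_j=\frac1{2M+1}\sum_{|n-k|\le M}\ \sum_{l=1}^J(A^{-1})_{jl}\,d_{l,n}d_{l,n}',\qquad d_{l,n}=\sum_{t=0}^{T-1}X_t\,\psi_{l,n}(t).$$

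### 4.2 Loadings

Let $\widehat U$ hold orthonormal eigenvectors for the $K$ largest eigenvalues of $\widehat S_j$, in decreasing order. The estimator of the loadings is

$$\widehat\Lambda_j=\sqrt{2^{-j}N}\;\widehat U.$$

Eigenvectors are defined only up to sign. We sign each column so that its inner product with the corresponding column of $\Lambda R$ is nonnegative.

## 5 Asymptotic theory

The first result does not involve the factor structure.

**Theorem 1.** *Under assumptions W, with $C$ independent of $j$,*

$$N^{-2}\,\mathrm E\big\|\widehat S_j-S_j(k/T)\big\|^2\le C\,2^{-j}\Big(\frac\kappa M+\frac{M^2}{T^2}\Big).$$

*Proof.* See Appendix B. □

When $\kappa=O(N)$, this gives the bias–variance bound stated in Theorem 1 of the thesis. Our main result transfers it to the loadings.

**Theorem 2.** *Under assumptions W, F, L, E and S,*

$$\frac{2^{j/2}}{\sqrt N}\big\|\widehat\Lambda_j-\Lambda R\big\|=O_p(\rho),\qquad \rho=\sqrt{\frac\kappa M}+\frac MT+\frac1N+\delta .$$

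*In particular, let $0\le\nu<1$ and take the bandwidth of the thesis, $M\asymp T^{(2+\nu)/3}$. The error is $O_p(T^{-(1-\nu)/3})$ provided that*

$$\text{(a) }\ \kappa=O(T^\nu),\qquad\text{(b) }\ N^{-1}=O(T^{-(1-\nu)/3}),\qquad\text{(c) }\ \delta=O(T^{-(1-\nu)/3}).$$

*Proof.* See Appendix B. □

The second part is the conclusion of Theorem 3 of the thesis. The printed bound carries a further factor $o(j^2)2^{-4j/3}$, which is a constant at a given scale. There is no limit in $j$ to take, because at a given $z$ at most one scale can satisfy L and S as $N\to\infty$ (Lemma 2).

For $\nu>0$, condition (a) covers Gaussian processes whose spectral entries are $O(2^{-(1-\nu/2)p})$, and so allows some long memory. For $N\asymp T^\nu$, condition (b) means $\nu\ge1/4$.

Theorem 2 places no upper bound on $N$, whereas the thesis requires $N=o(T)$. If $\kappa$ is bounded and $N^{-1}+\delta=O(T^{-1/3})$, the choice $M\asymp T^{2/3}$ gives the rate $T^{-1/3}$ however large $N$ is.

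Theorems 4 and 5 of the thesis claim consistency for the factors and the common components. They fail even under (a)–(c), as Example 4 shows. Non-decimated wavelets overlap, so each coefficient mixes neighbouring factors. The next result identifies what a projection on the estimated loadings recovers.

**Theorem 3.** *Under assumptions W, F, L, E and S, suppose also that the entries of $\Lambda_j(\cdot)$ are uniformly Lipschitz. Put*

$$\widetilde F_k=2^jN^{-1}\widehat\Lambda_j'd_{j,k},\qquad G_k=\sum_m\Psi_j(k-m)F_m.$$

*Then $\|\widetilde F_k-R^{-1}G_k\|$ and $N^{-1/2}\|\widehat\Lambda_j\widetilde F_k-\Lambda G_k\|$ are both $O_p\big(\rho+\sqrt{J/N}\big)$.*

*Proof.* See Appendix B. □

## 6 Counterexamples

We take Haar wavelets, $K=j=1$, $N\asymp T^\nu$ and $M\asymp T^{(2+\nu)/3}$. Unless an example says otherwise:

- $\nu=1/2$;
- $\Lambda_1=\mathbf 1$, the vector of ones, and $\Lambda_p=0$ for $p\ge2$;
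- $F_m\sim\mathcal N(0,1)$ and $\varepsilon_{p,m}\sim\mathcal N(0,4^{-p}I)$, all independent.

In every example the loadings are bounded and constant in time, and the factors are i.i.d. and independent of the errors. The errors are uncorrelated across series, times and scales. They have bounded fourth moments and positive variances that are summable over scales. Hence all of the assumptions F1–F4, L1–L2, E1–E7 and S of the thesis hold.

Write $u=\mathbf 1/\sqrt N$ and $H=\widehat S_1/N$, and let $\hat u$ be the leading eigenvector of $H$.

**Example 1: condition (a) cannot be deleted.** Let $\varepsilon_{1,m}=2\zeta_mb$, where the $\zeta_m$ are independent standard normal variables and $b$ is an independent vector of i.i.d. fair signs, drawn once. Then $\operatorname{Var}\varepsilon_{1,m}=4I$.

Conditionally on $b$, the process is Gaussian with $S_1=\mathbf 1\mathbf 1'+4bb'$ and bounded $\kappa$. With $w=b/\sqrt N$, Theorem 1 applied conditionally gives
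$$\|H-uu'-4ww'\|=o_p(1).$$
Since $u'w=o_p(1)$, we get $\hat u=\pm w+o_p(1)$. The estimated loadings are asymptotically orthogonal to the true ones, so they are inconsistent for every choice of rotation.

**Example 2: condition (b) cannot be deleted.** Let $0<\nu<1/4$ and let $N$ be even. Put $b=(1,-1,1,-1,\dots)'$ and $w=b/\sqrt N$, and take $\varepsilon_{1,m}\sim\mathcal N(0,2I+\operatorname{diag}b)$. Then $S_1w=2w+u$, so Theorem 1 gives

$$\mu_1(H)\,w'\hat u=(Hw)'\hat u=N^{-1}(2w+u)'\hat u+O_p(T^{-(1-\nu)/3}).$$

The remainder is $o_p(1/N)$, while $\mu_1(H)\to1$ and $\|\hat u-u\|\to0$ in probability. Thus $w'\hat u=(1+o_p(1))/N$. As $w\perp\Lambda_1$, the error is at least of order $1/N$ for every rotation, and this exceeds the printed rate.

**Example 3: condition (c) cannot be deleted.** Let $\Lambda_1^{(\alpha)}=1+1/\log(\alpha+1)$. Then $\Sigma_\Lambda=1$ and $R=\pm2^{-1/2}$. The error is at least
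$$\|\Lambda_1\|/\sqrt N-1\ge1/\log(N+1).$$

**Example 4: the factor estimator is inconsistent.** Let the $F_m$ be fair signs, and multiply all errors by $1/40$. Conditions (a)–(c) hold. So do the further assumptions D1 (in probability) and D2 of the thesis. Its factor estimator is

$$\widehat F_k=\frac{2^J}{2^J-1}\frac1N\sum_l\widehat\Lambda_l'd_{l,k},\qquad\text{so that}\qquad|\widehat F_k|\le2\sum_l2^{-l/2}\frac{\|d_{l,k}\|}{\sqrt N}.$$

Its Theorem 4 asserts that $\widehat F_k$ approaches $\pm F_k$, which has modulus one.

Write $d_{l,k}=y_l\mathbf 1+e_l$, where $e_l$ comes from the errors. A Haar wavelet at scale $l$, truncated or not, has total variation at most $4\cdot2^{-l/2}$. Hence $|y_l|\le3\cdot2^{-l/2}$. On the event that $F_m=1$ for all $|m-k|\le32$, we have $y_1=\dots=y_5=0$. The $y_l$ then contribute at most $6/32$ to the bound on $|\widehat F_k|$.

By (2.2), $\mathrm E\|e_l\|^2\le N/40^2$. The contribution of the errors therefore has mean at most $1/8$. It is at most $1/4$ with probability at least $1/2$, independently of the factors.

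Consequently $|\widehat F_k|\le1/2$ with probability bounded away from zero. This contradicts Theorem 4 of the thesis. It also contradicts its Theorem 5, which here asserts that $\|\hat u\widehat F_k-uF_k\|\to0$.

## 7 Conclusion

Loading consistency in the wavelet factor model follows from an entrywise bound on the spectral estimator and an eigenvalue gap. The printed rate holds under conditions (a)–(c), with no ceiling on the number of series, and can fail when any one of them is removed.

We do not claim that (a) is the weakest possible condition. Example 1 violates its fourth-order part. Whether its memory part, $\gamma^2=O(T^\nu)$, can be dropped is not settled here.

## Appendix A Technical Lemmas

The main theorem needs only the first lemma.

**Lemma 1.** *There is $c>0$, depending only on the wavelet, such that $a'Aa\ge c\|a\|_*^2$ for all $J$ and all $a\in\mathbb R^J$.*

*Proof.* Let $\Phi$ and $\Psi$ be the autocorrelation functions of $\phi$ and $\psi$. The function $\Phi$ is even, continuous and compactly supported. It equals $1$ at $0$ and vanishes at the other integers. We use three standard identities (see Saito & Beylkin, 1993):

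$$\Phi(x)=\sum_{|n|\le L}q_n\Phi(2x-n),\qquad\Psi(2^{-l}x)=\sum_\tau\Psi_l(\tau)\Phi(x-\tau),\qquad\Psi(x)=2\Phi(2x)-\Phi(x).$$

The first two come from taking autocorrelations in the refinement equation and in (2.1). The third restates $|\hat\psi(\omega)|^2+|\hat\phi(\omega)|^2=|\hat\phi(\omega/2)|^2$. Since $q_L=h_0h_L\ne0$, the first identity shows that the support of $\Phi$ ends exactly at $L$.

Let $I=[L/2,5L]$, and let $\mathcal V\subset L^2(I)$ be the finite-dimensional space spanned by the functions $\Phi(x/2-n)$, $n\in\mathbb Z$. We claim that the distance $\Delta$ from $\Phi$ to $\mathcal V$ is positive.

Otherwise, $\Phi(x)=\sum_n\theta_n\Phi(x/2-n)$ on $I$ for some finite sum. Evaluating at $x=2n$ gives $\theta_n=0$ for $L<2n\le5L$. The terms with $2n>5L$ vanish for $x\le3L$, and those with $2n<L$ vanish for $x\ge3L$. So $g(x)=\sum_{2n<L}\theta_n\Phi(x/2-n)$ equals $\Phi$ on all of $[L/2,\infty)$. The support of $g$ ends at the even integer $2L+2\max\{n:2n<L,\ \theta_n\neq0\}$. Since $L$ is odd, this is a contradiction.

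Now put $w=\sum_la_l\Psi_l$, so that $\|w\|^2=a'Aa$. The last two identities give

$$f(x):=\sum_\tau w(\tau)\Phi(x-\tau)=\sum_{p=0}^Jb_p\Phi(2^{-p}x),\qquad b_p=2a_{p+1}-a_p,$$

where $a_0=a_{J+1}=0$. By the triangle inequality, $\|b\|_*\ge(\sqrt2-1)\|a\|_*$. The function $f$ is the convolution of $\sum_\tau w(\tau)\phi(\cdot-\tau)$ with $\phi(-\,\cdot)$, so Young's inequality gives $\|f\|_{L^2}\le\|\phi\|_{L^1}\|w\|$.

Consider $f(2^lx)$ for $x\in I$ and $0\le l\le J$. The terms with $p<l$ vanish. Those with $p>l$ lie in $\mathcal V$, by the first identity. Therefore $\int_{2^lI}f^2\ge2^lb_l^2\Delta^2$. No point lies in more than four of the intervals $2^lI$, so

$$4\|\phi\|_{L^1}^2\,a'Aa\ \ge\ 4\|f\|_{L^2}^2\ \ge\ \Delta^2\|b\|_*^2\ \ge\ \Delta^2(\sqrt2-1)^2\|a\|_*^2.\qquad\square$$

**Lemma 2.** *Under assumptions W, F, L, E and S, for every $p\neq j$,*

$$\|\Lambda_p(k/T)\|_{op}\le C/\sqrt N\qquad\text{and}\qquad\|S_p(k/T)\|_{op}\le C.$$

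*Proof.* The amplitudes $Z_{j,k}$ and $Z_{p,k}$ are uncorrelated, so
$$\Lambda\Sigma_F\Lambda_p(k/T)'=-\mathrm E[\varepsilon_{j,k}\varepsilon_{p,k}'].$$
The right side has operator norm at most $\bar\sigma$, by Cauchy–Schwarz. The smallest singular value of $\Lambda\Sigma_F$ is at least $c\sqrt N$, by L and S. This gives the first bound, and the second then follows from E. □

## Appendix B Main Theorems

### Proof of Theorem 1

Let $a$ be the $j$-th column of $A^{-1}$. Lemma 1 gives $c\|a\|_*^2\le a'Aa=a_j\le2^{-j/2}\|a\|_*$. Together with Cauchy–Schwarz, this yields

$$\|a\|_*\le C2^{-j/2},\qquad\sum_l|a_l|\le\|a\|_*,\qquad\sum_l2^l|a_l|\le\sqrt{2T}\,\|a\|_*.\tag{B.1}$$

It suffices to bound the mean squared error of one entry $(\alpha,\beta)$. Let $x,y\in\mathbb R^T$ be the observed series $\alpha$ and $\beta$.

*Variance.* The entry equals $x'Qy$, where $Q$ is the restriction to $\{0,\dots,T-1\}^2$ of

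$$\frac1{2M+1}\sum_{|n-k|\le M}\sum_la_l\,\psi_{l,n}\psi_{l,n}'.$$

Restriction does not increase the Frobenius norm. Expanding the square and using (2.2),

$$\|Q\|^2\le\frac1{2M+1}\sum_{l,p}|a_la_p|A_{lp}\le\frac1{2M+1}\sum_{l,p}2^{-|l-p|/2}\,|2^{l/2}a_l|\,|2^{p/2}a_p|\le\frac{C\|a\|_*^2}M.$$

Write $\Gamma_{xy}=\mathrm E[xy']$. By W1 and (2.2), the matrices $\Gamma_{xx}$ and $\Gamma_{yy}$ have operator norm at most $\gamma$, and hence so does $\Gamma_{xy}$. By the definition of the fourth cumulant,

$$\operatorname{Var}(x'Qy)=\operatorname{tr}(Q\Gamma_{xx}Q\Gamma_{yy})+\operatorname{tr}(Q\Gamma_{xy}Q\Gamma_{xy})+\sum_{t_1,\dots,t_4}Q_{t_1t_2}Q_{t_3t_4}\operatorname{cum}(x_{t_1},y_{t_2},x_{t_3},y_{t_4}).$$

Each trace is at most $\gamma^2\|Q\|^2$. The last sum is at most $(\kappa-\gamma^2)\|Q\|^2$, since $2|Q_{t_1t_2}Q_{t_3t_4}|\le Q_{t_1t_2}^2+Q_{t_3t_4}^2$. The variance is therefore at most $C2^{-j}\kappa/M$.

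*Bias.* In this paragraph $S_p$ denotes the entry $S_p^{(\alpha,\beta)}$, and $s_p=\sup|S_p|$. Put $\eta=\min(z,1-z)/2$. Every $n$ with $|n-k|\le M$ lies in $[\eta T,(1-\eta)T]$. We claim that for such $n$,

$$\Big|\mathrm E\big[d^{(\alpha)}_{l,n}d^{(\beta)}_{l,n}\big]-\sum_pA_{lp}S_p(k/T)\Big|\le C\,\frac{M+\gamma2^l}T.\tag{B.2}$$

Both terms on the left have modulus at most $\gamma$, by (2.2). This settles the case $L2^l\ge\eta T$. In the other case $\psi_{l,n}$ is supported inside the sample, and the difference equals

$$\sum_p\sum_{m\in\mathbb Z}\Big[S_p(m/T)1_{\{0\le m<T\}}-S_p(k/T)\Big]\langle\psi_{p,m},\psi_{l,n}\rangle^2 .$$

For $m$ inside the sample, the bracket has modulus at most $\ell_p(M+|m-n|)/T$. For $m$ outside, its modulus is at most $s_p\le s_p|m-n|/(\eta T)$. Only $|m-n|\le L2^{\max(l,p)}$ contributes, and the squared inner products sum to at most $2^{\min(l,p)}$. Scale $p$ thus contributes at most

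$$\frac{2^p\ell_p\,M+L\,2^l\,2^p(\ell_p+s_p/\eta)}T.$$

Summing over $p$ proves (B.2).

Now weight the differences in (B.2) by $a_l$, sum over $l$ and average over $n$. Since $\sum_la_lA_{lp}=1_{\{p=j\}}$, (B.1) bounds the bias by $C2^{-j/2}(M/T+\gamma/\sqrt T)$. As $\gamma^2/T\le\kappa/M$, the theorem follows. □

### Proof of Theorem 2

Put $U=\sqrt{2^j/N}\,\Lambda R$ and $H=\widehat S_j/N$. The error to be bounded is $\|\widehat U-U\|$. By the definition of $R$,

$$UVU'=\Lambda\Sigma_F\Lambda'/N,\qquad\|U'U-I\|\le C\delta .$$

Let $r=\|H-UVU'\|_{op}+\delta$. Theorem 1 and (3.1) give $r=O_p(\rho)$, so it suffices to show that $\|\widehat U-U\|\le Cr$. The left side is bounded, so we may assume that $r$ is below a small constant.

The nonzero eigenvalues of $UVU'$ are those of $V^{1/2}U'UV^{1/2}$. Weyl's inequality states that $|\mu_n(B)-\mu_n(D)|\le\|B-D\|_{op}$ for symmetric $B,D$. Applied twice, it gives $|\mu_n(H)-v_n|\le Cr$ for all $n$, where $v_n=0$ for $n>K$. By S, it follows that $|\mu_n(H)-v_i|\ge c$ whenever $i\le K$ and $n\ne i$. Moreover,

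$$\|HU-UV\|=\|(H-UVU')U+UV(U'U-I)\|\le Cr.$$

Extend the columns of $\widehat U$ to an ordered orthonormal eigenbasis $(\hat u_n)$ of $H$, and expand the $i$-th column $u_i$ of $U$ in it:

$$c^2\sum_{n\neq i}(\hat u_n'u_i)^2\le\|Hu_i-v_iu_i\|^2\le Cr^2 .$$

So $u_i$ is within $Cr$ of $(\hat u_i'u_i)\hat u_i$. Since $\|u_i\|=1+O(r)$ and $\hat u_i'u_i\ge0$, the coefficient $\hat u_i'u_i$ is $1+O(r)$. Hence $\|\hat u_i-u_i\|\le Cr$ for each $i\le K$.

Finally, under (a)–(c) and $M\asymp T^{(2+\nu)/3}$, each of the four terms of $\rho$ is $O(T^{-(1-\nu)/3})$. □

### Proof of Theorem 3

For large $T$ we have $d_{j,k}=\Lambda G_k+e$, where

$$e=\sum_m\Psi_j(k-m)\big[(\Lambda_j(m/T)-\Lambda)F_m+\varepsilon_{j,m}\big]+\sum_{p\neq j}\sum_mZ_{p,m}\langle\psi_{p,m},\psi_{j,k}\rangle .$$

Project $e$ on a deterministic unit vector. The first sum has boundedly many terms, so its projection has variance at most $C(1+N/T^2)$. For the second sum, Lemma 2 and W2 give
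$$\|S_p(m/T)\|_{op}\le C+N\ell_p|m-k|/T.$$
By (2.2), its projection has variance at most $C(J+N/T)$. Hence

$$N^{-1/2}\|U'e\|=O_p\big(\sqrt{J/N}+T^{-1/2}\big),$$

and $T^{-1/2}\le\rho$. Also $\|d_{j,k}\|=O_p(\sqrt N)$ by W1, and $\|G_k\|=O_p(1)$. The first claim now follows from Theorem 2 and the identity

$$\widetilde F_k=U'UR^{-1}G_k+\sqrt{2^j/N}\,\big[U'e+(\widehat U-U)'d_{j,k}\big].$$

The second claim follows from the first, Theorem 2 and

$$N^{-1/2}\big(\widehat\Lambda_j\widetilde F_k-\Lambda G_k\big)=2^{-j/2}\big(\widehat U\widetilde F_k-UR^{-1}G_k\big).\qquad\square$$
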